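# On Exact Topology and Size Limits for the Small-Signal Stability of Normalized Droop-Free Control in Islanded Microgrids

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the stability of normalized active power consensus (NAPC) in the linearized microgrid model with connected, undirected electrical and communication networks. Liu et al. recently asserted that the ordinary scheme (O-NAPC) and the amplifier-equipped scheme (A-NAPC) are always stable. The first assertion is false in general, and we replace it by exact statements. A pair of network topologies is stable for all positive edge weights, capacities, and local gains if and only if their union has at most three non-cut nodes. O-NAPC is stable on every $N$-node microgrid if and only if $N\le4$. For $N\ge5$, the relative capacity spread that O-NAPC tolerates on all weighted networks lies between $2^{-0.9N}/(8N)$ and $16\cdot2^{-0.4N}$, and the exponent $0.4$ is exact for real unstable modes. Finally, among rules that set each local gain from the local capacity alone, only A-NAPC is stable on all networks of all sizes.

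## I. INTRODUCTION

An islanded microgrid has to divide its load among distributed energy resources (DERs) of different capacities. Under droop-free control [2], each DER shifts its frequency according to the difference between its own loading and that of its communication neighbors. The closed loop then contains two graph Laplacians: $B$ for the electrical network and $L$ for the communication network.

When unnormalized powers are exchanged, the system matrix is a multiple of $-BL$, and symmetric connected networks are stable [3]. Sharing in proportion to capacity introduces the diagonal matrix $D$ of inverse capacities. Liu et al. [1] state that both O-NAPC, with matrix $-hBLD$, and A-NAPC, with matrix $-hBDLD$, are stable on all connected networks (their Propositions 1 and 2).

The A-NAPC statement is correct, but the O-NAPC statement is not. The proof of [1, Lemma 1] treats negative eigenvalues of high powers of normalized positive matrices as contradicting the Perron–Frobenius limit. There is no contradiction, since subdominant eigenvalues tend to zero whatever their arguments.

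The closest earlier work is that of Tucci, Meng, Guerrero, and Ferrari-Trecate [4], who met the product $LDB$ in DC current sharing. It has the same spectrum as $BLD$. They proved stability when $D=I$ or $LDB=BDL$, the main instance of the latter being $L\propto B$. They also gave an unstable example [4, Remark 4 and Appendix C], so the existence of counterexamples is due to them. Their sufficient conditions are equalities among the parameters. To our knowledge, it has remained open which topologies, sizes, and capacity ranges guarantee stability without such matching.

This paper makes three contributions.

(i) We characterize the pairs of topologies that are stable for all weights, capacities, and local gains (**Proposition 1**). The union of the two graphs must be a tree with at most three leaves, or a triangle with at most one path hanging from each corner.

(ii) For O-NAPC itself, we prove that the assertion of [1] holds exactly for $N\le4$. When communication follows the lines, we also identify the layouts that remain stable however many DERs are inserted along them (**Proposition 2**).

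(iii) We show that the capacity spread tolerated by O-NAPC on all $N$-node networks is positive but exponentially small in $N$ (**Proposition 3**). We also show that A-NAPC is the only capacity-based gain rule that is stable on all networks of all sizes (**Proposition 4**).

Section II gives the model, and Section III contains the proofs. Section IV presents two exact examples, and Section V concludes.

## II. FORMULATION OF NAPC-CONTROLLED MICROGRIDS

We use the setting of [1].

*Assumption 1*: Active power flow is linearized and decoupled from reactive power. Filter dynamics are omitted.

*Assumption 2*: Each of the $N\ge2$ nodes has a controllable DER of capacity $c_i>0$.

*Assumption 3*: The electrical graph $G_e$ and the communication graph $G_c$ are simple, undirected, and connected. Their Laplacians $B$ and $L$ have positive edge weights $w_{ij}$ and $u_{ij}$, respectively.

### A. NAPC with Local Gains

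Give DER $i$ a gain $k_i>0$, and write $m_i=1/k_i$. Put $C=\operatorname{diag}(c_i)$, $D=C^{-1}$, $M=\operatorname{diag}(m_i)$, and $K=M^{-1}$. The phase angles $\theta$, net injections $p_{net}$, and constant uncontrollable injections $p_u$ obey

$$p_{net}=B\theta,\qquad \dot\theta=-KLD\,(p_{net}-p_u).$$

Therefore

$$\dot p_{net}=A\,(p_{net}-p_u),\qquad A=-BKLD. \tag{1}$$

O-NAPC is the case $K=hI$, and A-NAPC is the case $K=hD$. The scalar $h>0$ only scales the spectrum, so we take $h=1$.

As in [1], the microgrid is *stable* if zero is a simple eigenvalue of $A$ and the other $N-1$ eigenvalues, called *effective*, have negative real parts. The eigenvalues are the roots of

$$\chi(s)=\det\begin{pmatrix}B&-C\\ sM&L\end{pmatrix}=\det(MC)\,\det(sI+KLDB). \tag{2}$$

The first determinant also defines $\chi$ when some $m_i$ or $c_i$ vanish.

### B. Graph Notation

Let $H=G_e\cup G_c$. A node is a *non-cut node* if deleting it leaves $H$ connected. The number of non-cut nodes is $\nu(H)$.

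A forest always contains all $N$ nodes, possibly as isolated ones. Suppose that forests $F\subseteq G_e$ and $F'\subseteq G_c$ have the same number $r$ of components, $U_1,\dots,U_r$ and $U'_1,\dots,U'_r$. For a diagonal matrix $X$, their *table* is the $r\times r$ matrix

$$(T_X)_{jl}=\sum_{i\in U_j\cap U'_l}X_{ii}.$$

Thus $T_I$ counts the nodes in each cell $U_j\cap U'_l$. We write $w^F$ and $u^{F'}$ for the products of the edge weights.

## III. THEORETICAL STABILITY PROOF AND CAPACITY MARGIN ANALYSIS

We first expand $\chi$ over forests. We then classify the topologies, specialize to O-NAPC, and quantify the effect of unequal capacities.

### A. Forest Expansion of the Characteristic Polynomial

**Lemma 1** is a two-graph form of the matrix-forest theorem, obtained by the usual Cauchy–Binet argument (see [5]). **Lemma 2** turns it into an instability test.

***Lemma 1***: Summing over pairs of forests with equal numbers $r$ of components,

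$$\chi(s)=\sum_{F,F'}s^{r}\,w^Fu^{F'}\det T_M\,\det T_C. \tag{3}$$

In particular, zero is always a simple eigenvalue of $A$.

*Proof*: Let $E_F$ be the oriented incidence matrix of an edge set $F$. Factor both Laplacians through their incidence matrices. By Cauchy–Binet, the coefficient of $s^r$ in $\det(sI+KLDB)$ is

$$\sum_{|F|=|F'|=N-r}w^Fu^{F'}\det(E_F^TKE_{F'})\,\det(E_F^TDE_{F'}).$$

Only forests contribute.

Let $Z_F$ be the matrix whose columns are the indicator vectors of the components of $F$. The column spaces of $E_F$ and $Z_F$ are orthogonal complements, and all nonzero maximal minors of both matrices are $\pm1$. Hence their minors on complementary row sets satisfy

$$\det E_F[S]=\epsilon_F(-1)^{\sum_{i\in S}i}\det Z_F[S^c],$$

where $\epsilon_F=\pm1$ does not depend on $S$. Another application of Cauchy–Binet gives

$$\det M\,\det(E_F^TKE_{F'})=\epsilon_F\epsilon_{F'}\det(Z_F^TMZ_{F'})=\epsilon_F\epsilon_{F'}\det T_M.$$

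The same identity holds for $C$ and $D$, with the same sign. This proves (3).

There is no constant term in (3). The coefficient of $s$ is $(\sum m_i)(\sum c_i)\sum w^Fu^{F'}$, where the last sum runs over pairs of spanning trees, and it is positive. **Q.E.D.**

***Lemma 2***: Fix $M$ and $C$. If some pair of forests has $\det T_M\det T_C<0$, then $A$ has a positive real eigenvalue for some positive edge weights.

*Proof*: Give the edges of these two forests weight one and all other edges weight zero. The lowest nonzero coefficient in (3) is then negative, so $\chi(s_0)<0$ for some $s_0>0$. This persists when the zero weights are made small and positive. The leading coefficient $\det(MC)$ is positive, so $\chi$ has a root larger than $s_0$. **Q.E.D.**

Any arrangement of the nodes in a square table with no empty row or column arises from two paths. One lists the nodes row by row to form $G_e$, and column by column to form $G_c$.

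Call a pair $(G_e,G_c)$ *destabilizable* if some positive weights, capacities, and gains give a root of $\chi$ with positive real part. By (3), exchanging the two graphs preserves this property.

We will repeatedly use Hurwitz's theorem in the following form. If polynomials of bounded degree converge to a nonzero polynomial with a root in $\operatorname{Re}s>0$, then they eventually have such a root. In particular, nonnegative parameters $w,u,m,c$ with $\chi\not\equiv0$ suffice to show that a pair is destabilizable.

### B. Topologies That Are Stable for All Parameters

**Lemma 3** describes the graphs with $\nu(H)\le3$. **Lemmas 4** and **5** prove their stability by eliminating nodes while tracking complex arguments. **Lemmas 6** and **7** destabilize every other pair, and **Proposition 1** collects the result.

***Lemma 3***: If $H$ has a cycle of length $\ell$, then $\nu(H)\ge\ell$. Moreover, $\nu(H)\le3$ if and only if $H$ is a tree with at most three leaves, or a triangle with at most one pendant path at each corner.

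*Proof*: Let $v$ be a cut node on the cycle. Some component of $H-v$ misses the cycle, and a node of that component farthest from $v$ is a non-cut node. These components are disjoint for different $v$. Thus each node of the cycle accounts for a different non-cut node.

If $H$ has no cycle of length at least four, each of its blocks is an edge or a triangle. Replace every triangle by a three-edge star with a new center. The result is a tree whose leaves are the non-cut nodes of $H$. A tree with at most three leaves is a path or has a single branch point, of degree three. This gives the stated list. **Q.E.D.**

● *Stability when $\nu(H)\le3$*: Fix $s\ne0$ with $\psi=\arg s\in[0,\pi)$. Let $S[a,b]$ consist of zero and the complex numbers with argument in $[a,b]$. Write a $2\times2$ matrix as

$$Y=\begin{pmatrix}\alpha&-\beta/s\\ \gamma&\delta\end{pmatrix},\qquad \Delta=\det Y=\alpha\delta+\beta\gamma/s.$$

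Call $Y$ *admissible* if $\beta,\gamma,\Delta\ne0$ and

$$t:=\arg\Delta\in[0,\psi],\qquad \alpha,\delta\in S[0,t],\qquad \beta,\gamma\in S[t,\psi]. \tag{4}$$

The node matrix $J_i=\begin{pmatrix}0&-c_i\\ sm_i&0\end{pmatrix}$ is admissible, with $t=\psi$.

***Lemma 4***: Let $Y$ be admissible and let $R$ be a nonnegative diagonal matrix. Then $I+RY$ is invertible, and both $Y+J_i$ and $Y(I+RY)^{-1}$ are admissible.

*Proof*: Primes denote the quantities after each operation.

(*a*) Adding $J_i$ adds positive multiples of $s$ to $\beta$ and to $\gamma$. By symmetry, it suffices to treat $\beta'=\beta+qs$ with $q>0$. Then $\Delta'=\Delta+q\gamma$ is nonzero, with $t'\in[t,\arg\gamma]$. Also, $\beta'$ is a nonzero element of $S[t,\psi]$. It remains only to show that $\arg\beta'\ge t'$.

Suppose that $\arg\beta'<t'$. Then $\beta'\gamma/(s\Delta')$ has argument in $[t-\psi,0)$. Its sum with $\alpha\delta/\Delta'$ is one, so $\operatorname{Im}(\alpha\delta/\Delta')>0$. Put $\varphi=\arg\alpha+\arg\delta\in[0,2t]$. Since $|\varphi-t'|\le\psi<\pi$, we obtain $\varphi>t'$. Now

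$$\frac{\beta'}{\Delta'}=\frac{\beta}{\Delta}+q\,\frac{s\alpha\delta}{\Delta\Delta'}.$$

The last term has argument $\psi+\varphi-t-t'\in[0,\psi]$, and $\beta/\Delta\in S[0,\psi]$. Hence $\operatorname{Im}(\beta'/\Delta')\ge0$, a contradiction.

(*b*) Whenever it is defined, the second operation adds $R$ to $Y^{-1}$. By composition and symmetry, it suffices to treat $R=\operatorname{diag}(q,0)$. Then $e=\det(I+RY)=1+q\alpha$ is nonzero, and

$$(\alpha',\beta',\gamma',\Delta')=\frac{(\alpha,\beta,\gamma,\Delta)}{e},\qquad \delta'=\frac{\delta+q\Delta}{e}=\delta+q\,\frac{\beta\gamma}{se}. \tag{5}$$

The angle $\eta=\arg e$ lies between $0$ and $\arg\alpha$, and it is zero if $\alpha=0$. Thus $t'=t-\eta\ge0$, the entries $\alpha',\beta',\gamma'$ satisfy (4), and $\delta'\in S[-\eta,t']$.

Suppose that $\delta'$ has negative argument. Then $\eta>0$, so $\alpha'\neq0$, and $\alpha'\delta'/\Delta'$ has argument in $[-t,0)$. It follows that $\operatorname{Im}(\beta'\gamma'/(s\Delta'))>0$. Put $\varphi=\arg\beta'+\arg\gamma'-\psi$. Since $|\varphi-t'|\le\psi$, we obtain $\varphi>t'$. The argument of $\beta\gamma/(se)$ is therefore

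$$\varphi+\eta=\arg\beta+\arg\gamma-\psi-\eta\in[0,\psi].$$

The last expression in (5) gives $\delta'\in S[0,\psi]$, a contradiction. **Q.E.D.**

***Lemma 5***: If $\nu(H)\le3$, then $\chi$ has no nonzero root with $\operatorname{Re}s\ge0$. If $H$ is a path, all roots lie in $(-\infty,0]$.

*Proof*: By conjugation, it suffices to consider $\psi\in[0,\pi/2]$, or $\psi\in[0,\pi)$ for a path. Let $(\theta,x)$ lie in the kernel of the block matrix in (2), and put $y_i=(\theta_i,x_i)^T$. With absent edges given weight zero,

$$J_iy_i=\sum_j\operatorname{diag}(w_{ij},u_{ij})\,(y_j-y_i).$$

Regard the $j$th summand as a flow $f$ from $j$ into $i$. An edge of $H$ that is not in a triangle is a bridge, so it belongs to both graphs. Across it, $y_j=y_i+Rf$ with $R=\operatorname{diag}(1/w_{ij},1/u_{ij})$.

If $H$ has a triangle $\{1,2,3\}$, we apply the star–triangle transformation. Each graph contains at least two of its edges, so $\sigma=w_{12}w_{13}+w_{12}w_{23}+w_{13}w_{23}>0$. Define

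$$\theta_0=(w_{12}w_{13}\theta_1+w_{12}w_{23}\theta_2+w_{13}w_{23}\theta_3)/\sigma.$$

Then $\theta_0-\theta_1$ is $w_{23}/\sigma$ times the first component of the total flow from the triangle into node 1. The same holds cyclically, and $x_0$ is defined likewise from $u$. The three total flows sum to zero. The triangle thus acts as a star with nonnegative diagonal matrices $R$ and a center with $J_0=0$.

By **Lemma 3**, we now have either one leg attached to an end node, or three legs attached to a center. Call that end node or center $0$.

On each leg, start with $Y=J_i$ at the tip and move toward node 0. If the flow entering the part already visited is $Yy_i$, then the next node has $y_j=(I+RY)y_i$. The flow is therefore $Y(I+RY)^{-1}y_j$. If $j\neq0$, add $J_j$ and continue. By **Lemma 4**, all these matrices $Y$ are admissible, and $y_0=0$ forces every $y_i$ to vanish. Absorb $J_0$ into the matrix of one leg.

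For a path, we obtain $Yy_0=0$ with $Y$ admissible, so $y_0=0$.

For three legs, we obtain $(Y_1+Y_2+Y_3)y_0=0$ with each $Y_j$ admissible. Order their angles as $t_1\le t_2\le t_3$, and expand:

$$\det(Y_1+Y_2+Y_3)=\sum_j\Delta_j+\sum_{j\ne l}\left(\alpha_j\delta_l+\beta_j\gamma_l/s\right). \tag{6}$$

Because there are only three legs, every pair $j\ne l$ satisfies $t_2\le t_j+t_l\le t_2+\psi$. Consequently,

$$\Delta_j\in S[0,\psi],\qquad \alpha_j\delta_l\in S[0,t_2+\psi],\qquad \beta_j\gamma_l/s\in S[t_2-\psi,\psi].$$

Every term of (6) thus lies within angle $\psi\le\pi/2$ of the direction $t_2$. After division by $\Delta_2$, all terms have nonnegative real part and one equals $1$. The determinant is nonzero, so $y_0=0$. **Q.E.D.**

The path case is in the spirit of the oscillation theory of Gantmacher and Krein [6]. The invariant (4) is what allows a branch point.

● *Instability when $\nu(H)\ge4$*: We settle four nodes first and then reduce every larger pair to that case.

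***Lemma 6***: If $N=4$ and $H$ contains a four-cycle, the pair is destabilizable.

*Proof*: Suppose first that some perfect matching of $G_e$ differs from some perfect matching of $G_c$. Label them $\{12,34\}$ and $\{13,24\}$. Their tables give

$$\det T_M\det T_C=(m_1m_4-m_2m_3)(c_1c_4-c_2c_3).$$

This can be made negative, so **Lemma 2** applies.

Assume now that no such matchings exist. We claim that, up to relabeling and exchanging the graphs,

$$G_e\supseteq\{13,14,2a\},\qquad G_c\supseteq\{23,24,1b\} \tag{7}$$

for some $a\in\{1,4\}$ and $b\in\{2,3\}$.

(*a*) Suppose that one graph contains at least three edges of the cycle. The other graph, being connected, contains at least one. We may therefore assume that $G_e$ contains the path $2,4,1,3$ and that $23\in G_c$.

Since $\{24,13\}\subseteq G_e$, the graph $G_c$ does not contain $14$ and does not contain both $12$ and $34$. Each of the nodes 1 and 4 therefore has a $G_c$-neighbor in $\{2,3\}$, and $G_c$ contains $24$ or $13$. Reversing the path if necessary gives $24\in G_c$, and (7) holds.

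(*b*) Otherwise, each graph contains exactly two edges of the cycle, and they are adjacent. Label them $13,14\in G_e$ and $23,24\in G_c$. Connectivity forces $12$ into both graphs, and (7) holds.

Set $w_{13}=w_{14}=u_{23}=u_{24}=1$ and $w_{2a}=u_{1b}=\varepsilon^2$, with all other weights zero. Take

$$C=\operatorname{diag}(1,\varepsilon,\varepsilon^{-2},\varepsilon),\qquad M=\operatorname{diag}(\varepsilon,1,\varepsilon,\varepsilon^{-2}),$$

$$P=\operatorname{diag}(\varepsilon,1,1,\varepsilon^{2}),\qquad Q=\operatorname{diag}(1,\varepsilon,\varepsilon^{2},1).$$

Then $CQ=\operatorname{diag}(1,\varepsilon^2,1,\varepsilon)$ and $MP=\operatorname{diag}(\varepsilon^2,1,\varepsilon,1)$. For every choice of $a$ and $b$, as $\varepsilon\to0$,

$$(CQ)^{-1}BPy\to(-y_3,y_2,y_3,-y_1)^T,\qquad (MP)^{-1}LQz\to(z_1,-z_4,-z_2,z_4)^T.$$

Hence $-P^{-1}KLDBP$ converges to the map $y\mapsto(y_3,-y_1,y_2,y_1)^T$. Its characteristic polynomial is $s(s^3+1)$, which has two roots with real part $1/2$. Hurwitz's theorem completes the proof. **Q.E.D.**

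***Lemma 7***: If $\nu(H)\ge4$, the pair is destabilizable.

*Proof*: We use induction on $N$. For $N=4$, the graph $H$ has no cut node and so contains a four-cycle. **Lemma 6** applies.

For $N\ge5$, define a *reduction* at a node $v$ as follows. Choose edges $va\in G_e$ and $vb\in G_c$. Contract $v$ into $a$ in $G_e$ and into $b$ in $G_c$. This gives two connected graphs on the other $N-1$ nodes.

If the reduced pair is destabilizable, so is the original pair. To see this, assign the weight of each reduced edge to one of its preimages and give the other preimages weight zero. Put $w_{va}=u_{vb}=\tau$ and $m_v=c_v=0$. As $\tau\to\infty$, only the terms of (3) with $va\in F$ and $vb\in F'$ survive in $\chi/\tau^2$. Node $v$ contributes nothing to their tables, so the limit is the polynomial of the reduced pair. Hurwitz's theorem applies.

It remains to find a reduction whose union $H'$ has $\nu(H')\ge4$.

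(*a*) Suppose that $H$ has a cycle of length at least four, and take a shortest one. If it misses a node, reduce at that node, and the cycle survives.

Otherwise the cycle has no chord, since a chord would produce two shorter cycles with total length $N+2\ge7$. Then $H$ is this cycle, and $G_e$ omits at most one of its edges. Reduce at a node with both edges in $G_e$. This leaves a cycle of length $N-1\ge4$. In both situations, **Lemma 3** gives $\nu(H')\ge4$.

(*b*) Suppose that all blocks of $H$ are edges or triangles. Choose a cut node $v$, and let $V_1,\dots,V_q$, $q\ge2$, be the components of $H-v$. In each $V_j$, node $v$ has either one neighbor or two adjacent neighbors. Each of the two graphs has an edge from $v$ to $V_j$. We can therefore name these neighbors $a_j$ and $b_j$, equal only if there is just one, so that $va_j\in G_e$ and $vb_j\in G_c$.

Reduce at $v$ with $a=a_1$ and $b=b_2$. Then $H'$ contains $H-v$, a star joining $a_1$ to the other $a_j$, and a star joining $b_2$ to the other $b_j$.

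Let $z$ be a non-cut node of $H$. Every node of $V_j\setminus\{z\}$ reaches $a_j$ or $b_j$ within that set, so the set is connected or empty. If $z$ lies outside one of the two stars, that star joins all these sets. Otherwise $z=a_j=b_j$ for some $j$, which forces $V_j=\{z\}$. At least one star then has its center outside $V_j$, and it joins the remaining sets.

Thus every non-cut node of $H$ is a non-cut node of $H'$. **Q.E.D.**

***Proposition 1***: For connected graphs $G_e$ and $G_c$, system (1) is stable for all positive edge weights, capacities, and local gains if and only if

$$\nu(G_e\cup G_c)\le3.$$

If the union is a path, all effective eigenvalues are real. If $\nu\ge4$, some choice of these parameters gives an eigenvalue with positive real part.

*Proof*: Combine **Lemmas 1**, **5**, and **7**. **Q.E.D.**

### C. Size and Layout Limits of O-NAPC

The stability half of **Proposition 1** applies to O-NAPC directly. The instability half uses unequal gains, so the case $M=I$ needs further analysis. **Lemma 8** gives an obstruction from five nodes on, and **Lemma 9** shows that four nodes admit none.

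***Lemma 8***: If $G_e$ and $G_c$ share a cycle of length $n\ge5$, then O-NAPC has a positive real eigenvalue for some weights and capacities.

*Proof*: Label the cycle $1,\dots,n$. Let $F$ consist of the arcs $\{1,\dots,n-2\}$ and $\{n-1,n\}$. Let $F'$ consist of the arcs $\{n,1,\dots,n-3\}$ and $\{n-2,n-1\}$. Leave all other nodes isolated. Then $\det T_I=n-4>0$, while $\det T_C$ has the sign of

$$(c_1+\dots+c_{n-3})\,c_{n-1}-c_{n-2}\,c_n.$$

Take $c_n$ large and apply **Lemma 2**. **Q.E.D.**

The next proof uses an arithmetic–geometric mean step of the kind that underlies Cain's criterion for $3\times3$ D-stability [7].

***Lemma 9***: Every four-node O-NAPC microgrid is stable.

*Proof*: Write $d_i=1/c_i$ and $\det(sI+BLD)=s(s^3+a_1s^2+a_2s+a_3)$. From the trace and from (3),

$$a_1=\sum_i\ \sum_{e\ni i,\ e'\ni i}(1+\mathbf 1_{e=e'})\,d_iw_eu_{e'},$$

$$a_2=\sum_{\{i,o\}}\ \sum_{F,F'}g(U,U')\,w^Fu^{F'}\prod_{l\ne i,o}d_l,\qquad a_3=4\sum_{o,\mathcal T,\mathcal T'}w^{\mathcal T}u^{\mathcal T'}\prod_{l\ne o}d_l.$$

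In $a_3$, the sum runs over nodes $o$ and spanning trees $\mathcal T\subseteq G_e$, $\mathcal T'\subseteq G_c$. In $a_2$, both forests have two components and separate $i$ from $o$. Their components containing $i$ are $U$ and $U'$, and

$$g(U,U')=\det T_I=4|U\cap U'|-|U||U'|.$$

The values of $g$ are as follows.

| Sizes of $U,U'$, in either order | 1, 1 | 1, 2 | 1, 3 | 2, 2 with $U=U'$ | 2, 2 with $U\ne U'$ | 2, 3 | 3, 3 |
|---|---|---|---|---|---|---|---|
| $g$ | 3 | 2 | 1 | 4 | 0 | 2 | 3 |

All terms are therefore nonnegative, and $a_1,a_3>0$. By the Routh–Hurwitz criterion, it suffices to prove $a_1a_2>a_3$.

Fix a triple $(o,\mathcal T,\mathcal T')$, and let $4\mu$ be its term in $a_3$. Root both trees at $o$. For $i\ne o$, let $e_i,e'_i$ be its parent edges, and let $U_i,U'_i$ be its sets of descendants, including $i$. Put $g_i=g(U_i,U'_i)$. Then

$$\xi_i=d_iw_{e_i}u_{e'_i}\qquad\text{and}\qquad \zeta_i=g_i\mu/\xi_i$$

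occur in $a_1$ and $a_2$, respectively. The three products $\xi_i\zeta_i$ contribute at least $\mu\sum g_i$ to $a_1a_2$.

(*a*) Suppose that no $g_i$ vanishes. Each tree has at most one non-root node with three descendants, so the three values cannot all equal one. Hence $\sum g_i\ge4$.

(*b*) Otherwise, name the non-root nodes so that $U_k=\{k,j\}$ and $U'_k=\{k,i\}$. Then $|U_j|=|U'_i|=1$, and $|U_i|,|U'_j|\in\{1,3\}$. Again $\sum g_i\ge4$, unless $\mathcal T$ is the path $o,i,k,j$ and $\mathcal T'$ is the path $o,j,k,i$.

In this exceptional case, $\xi_i\zeta_i=\xi_j\zeta_j=\mu$. We also use the cross products

$$\xi_i\zeta_j=d_i^2d_k\,w_{oi}^2w_{ik}\,u_{ik}^2u_{jk},\qquad \xi_j\zeta_i=d_j^2d_k\,w_{jk}^2w_{ik}\,u_{oj}^2u_{jk}. \tag{8}$$

Their product is $\mu^2$, so their sum is at least $2\mu$. The total is again at least $4\mu$.

No product is used for two different triples. Indeed, the squarefree monomial $\mu$ determines its triple. The two types in (8) are distinguished by whether $u$ or $w$ is squared on the edge joining the two $d$-indices, and each monomial then determines $o,i,j,k$. Hence $a_1a_2\ge a_3$.

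Finally, some positive product is unused. If an exceptional triple exists, $(d_iw_{ik}u_{ik})\zeta_j$ is one. If none exists, only squarefree monomials were used. Since $a_2>0$ and every $d_i$ occurs in $a_1$, there is then an unused product containing some $d_i^2$. **Q.E.D.**

A *subdivision* of a graph is obtained by inserting any number of nodes along its edges. Each inserted node carries a DER.

***Proposition 2***: (*a*) O-NAPC is stable on all $N$-node microgrids if and only if $N\le4$.

(*b*) Let $G$ be connected. O-NAPC is stable whenever $G_e=G_c$ is a subdivision of $G$, for all capacities and all independently chosen weights $w,u$, if and only if $G$ is a tree with at most three leaves.

*Proof*: (*a*) Use **Proposition 1** for $N\le3$, **Lemma 9** for $N=4$, and **Lemma 8** for $N\ge5$.

(*b*) Subdivisions of a tree with at most three leaves have $\nu\le3$, so they are stable. If $G$ has a cycle, subdivide it to length at least five and use **Lemma 8**.

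Now let $G$ be a tree with at least four leaves. **Proposition 1** supplies parameters on $(G,G)$ with a root in $\operatorname{Re}s>0$. By continuity we may take the $m_i$ rational, and by rescaling $K$ we may take them to be positive integers.

Expand each node $i$ into a chain of $m_i$ nodes by subdividing one incident edge. Give each chain node gain one and capacity $c_i/m_i$. Give the chain edges weight $\tau$ in both networks, and keep the original weights on the edges between chains. This is an O-NAPC microgrid on a subdivision of $G$. By (3), its polynomial divided by $\tau^{2\sum(m_i-1)}$ converges to the original polynomial as $\tau\to\infty$. It is therefore unstable for large $\tau$. **Q.E.D.**

### D. Capacity Margin Analysis

● *The Tolerated Capacity Spread*: Define the *spread* of a microgrid as $\max_ic_i/\min_ic_i-1$. For $N\ge5$, let $\rho_N$ be the infimum of the spreads of $N$-node O-NAPC microgrids that are not stable. Let $\rho_N^{\rm re}$ be the infimum over those with a positive real eigenvalue. Both infima range over all connected networks and all positive weights.

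We use a theorem of Donald, Elwin, Hager, and Salamon [8]: a fully indecomposable nonnegative integer matrix with row sums $n_1,\dots,n_r$ has permanent at most $1+\prod_j(n_j-1)$.

***Proposition 3***: For $N\ge5$,

$$\frac{2^{-0.9N}}{8N}\le\rho_N\le\rho_N^{\rm re},\qquad \frac{2^{-0.4N}}{8N}\le\rho_N^{\rm re}\le4^{1-\lfloor N/5\rfloor}\le16\cdot2^{-0.4N}.$$

The upper bounds hold even when both networks are paths and all capacities but one are equal.

*Proof*: (*a*) *Upper bounds.* Put $j=\lfloor N/5\rfloor-1$, and let $\mathbf e_0,\dots,\mathbf e_{j+1}$ be the unit row vectors of length $j+2$. Arrange $5j+5$ nodes in a square table $T_I$ with rows

$$4\mathbf e_{l-1}+\mathbf e_l\quad(1\le l\le j),\qquad \mathbf e_j+\mathbf e_{j+1},\qquad \mathbf e_0+\mathbf e_j+\mathbf e_{j+1}. \tag{9}$$

The first $j+1$ rows are independent. They annihilate the vector $v$ with $v_l=(-4)^l$ for $l\le j$ and $v_{j+1}=-v_j$. The determinant is therefore a constant $\kappa\ne0$ times the product of the last row with $v$. This gives $\det T_I=\kappa$.

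One of $v_j$ and $v_{j+1}$ equals $-4^j$. Give capacity $1+\varepsilon$ to a node in the corresponding cell of the last row, and capacity one to all other nodes. Then $\det T_C=\kappa(1-4^j\varepsilon)$.

Give each of the at most four remaining nodes its own row and column, which changes neither determinant. Realize the table by two paths. **Lemma 2** applies for every $\varepsilon>4^{-j}$.

(*b*) *Lower bounds.* Put $\Pi=2\cdot4^{N/5}$. Fix $\eta\in(0,1]$, and suppose that the spread is at most $\varepsilon=\eta/(4N\Pi)$. After scaling, $1\le c_i\le1+\varepsilon$.

Only tables with $\det T_I\ne0$ contribute to (3). Permute the rows and columns of such a table into block triangular form with fully indecomposable diagonal blocks. The matrix $T_C$ has the same zero pattern.

Each diagonal block of $T_I$ has a nonzero integer determinant, and its entries sum to at most $N$. Since $n-1\le4^{n/5}$ for every positive integer $n$, its permanent is at most $\Pi$ by [8]. If the block has order $r_b$, passing from $T_I$ to $T_C$ thus changes its determinant by a relative amount at most

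$$\Pi\left((1+\varepsilon)^{r_b}-1\right)\le2\Pi r_b\varepsilon.$$

Multiplying over the blocks and using $\sum r_b\le N$ gives

$$\left|\frac{\det T_C}{\det T_I}-1\right|\le e^{2\Pi N\varepsilon}-1=e^{\eta/2}-1<\eta.$$

Let $\chi_0(s)=\det(sI+LB)$. Its expansion (3) has the nonnegative coefficients $w^Fu^{F'}(\det T_I)^2$. Comparing term by term,

$$|\chi(s)-\chi_0(s)|<\eta\,\chi_0(|s|)\qquad(s\ne0). \tag{10}$$

With $\eta=1$, this excludes positive real roots and proves the lower bound on $\rho_N^{\rm re}$.

As a product of two positive semidefinite matrices, $LB$ has real eigenvalues $\lambda_i\ge0$. For $\operatorname{Re}s\ge0$ we have $|s+\lambda_i|\ge(|s|+\lambda_i)/\sqrt2$, so $|\chi_0(s)|\ge2^{-N/2}\chi_0(|s|)$. With $\eta=2^{-N/2}$, inequality (10) excludes all nonzero roots in this half-plane. This proves the lower bound on $\rho_N$. **Q.E.D.**

● *Necessity of the Amplifier*: The last result adds a converse to the A-NAPC theorem of [1].

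***Proposition 4***: Let $\mathcal C\subseteq(0,\infty)$ be a set of allowed capacities, and let $k_i=f(c_i)$ for a function $f:\mathcal C\to(0,\infty)$. System (1) is stable for all $N$, all connected weighted networks, and all capacities in $\mathcal C$ if and only if $f(c)=h/c$ for a constant $h>0$.

*Proof*: Sufficiency is [1, Proposition 2]. The product $B(DLD)$ has nonnegative real eigenvalues, and zero is simple by **Lemma 1**.

If $cf(c)$ is not constant, there are two DER types $(c,m)$ and $(c',m')$ with $c'/c\ne m'/m$. Choose positive integers $n,n'$ with $n/n'$ strictly between these two ratios. Form a $2\times2$ table whose first row has $n$ DERs of the first type in one cell and $n'$ of the second type in the other. Put one DER of the first type in each cell of the second row. Then

$$\det T_M\det T_C=mc\,(nm-n'm')(nc-n'c')<0.$$

Realize the table by two paths and apply **Lemma 2**. **Q.E.D.**

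## IV. CASE STUDY

Both examples are exact and require no simulation.

### A. An Unstable Microgrid of the Smallest Size

Take five DERs with capacities $(1,1,18,1,15)$, and let the two networks be paths with weights

$$(w_{12},w_{23},w_{34},w_{45})=(2,5,1,15),\qquad (u_{51},u_{12},u_{23},u_{34})=(32,16,1,28).$$

For $\theta=(4,5,6,-7,-8)^T$, direct multiplication gives

$$p=B\theta=(-2,-3,18,2,-15)^T,\qquad Dp=(-2,-3,1,2,-1)^T,\qquad LDp=-4\theta.$$

Thus $-BLDp=4p$, and O-NAPC has the effective eigenvalue $+4$. This contradicts [1, Proposition 1], and by **Proposition 2** no counterexample has fewer nodes. The time-domain tests in [1] use four nodes, so they fall within the stable range.

Now replace the communication link $51$ by a link $45$. The union of the two graphs becomes a path. By **Proposition 1**, the microgrid is then stable for all weights, capacities, and gains.

### B. Nearly Identical DERs

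For $N=25$, table (9) has $j=4$, and its determinant changes sign at $\varepsilon=1/256$. Hence there are weighted electrical and communication paths on which O-NAPC is unstable, although 24 DERs are identical and the remaining one is only $0.4\%$ larger. The construction uses weak links between the components of the forests. It is a worst-case statement and does not describe typical feeders.

## V. CONCLUSION

In the linearized model with connected undirected networks, NAPC is stable for all weights, capacities, and local gains exactly when the union of the two networks has at most three non-cut nodes. Unconditional stability of O-NAPC holds exactly up to four nodes. Beyond that size, its worst-case tolerance to unequal capacities decays exponentially. Among capacity-based gain rules, only A-NAPC is stable on all networks of all sizes.

Two questions remain open. The exponent in **Proposition 3** is determined for real unstable modes, but is only confined between $0.4$ and $0.9$ when oscillatory modes are included. Also, **Proposition 2** does not classify every individual pair of graphs under equal gains.
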